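# Worst-case rates of ball-relaxed CQ algorithms for the split feasibility problem with multiple output sets in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** - We ask how much ball relaxation can speed up CQ algorithms when the constraint functions are strongly convex and possibly nonsmooth. For linear-span methods with bounded iterates, we determine the best dimension-free worst-case constraint violation after $n$ iterations, up to logarithmic factors. If each ball is used only at the point where it is built, the rate is $n^{-1/2}$, the same as for half-spaces. A single problem in $\ell_2$ with one output set forces this rate for all step sizes, inertial terms and choices of subgradients. If a ball built at one point may be used at another, the rate is $n^{-2/3}$, and we attain it with logarithmic dependence on the number of sets. We also show that strong convexity in an unknown Euclidean norm does not improve the exponent $1/2$ of the subgradient method, even for randomized first-order algorithms, when the queries are bounded and the dimension is large.

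**Key-Words:** - split feasibility problem with multiple output sets, ball relaxation, CQ algorithm, convergence rate, oracle complexity.

## 1 Introduction

The split feasibility problem with multiple output sets is to find

$$x^*\in S=\{x\in H: A_jx\in Q_j,\ j=1,\dots,m\},\tag{1}$$

where $A_j:H\to H_j$ are bounded linear operators between real Hilbert spaces and $Q_j=\{y:q_j(y)\le0\}$ are closed convex sets. Constraints in the input space correspond to $A_j=I$. We measure the violation at $x$ by $\Phi(x)=\max_jq_j(A_jx)$.

The problem with one input set and one output set is due to Censor and Elfving [1]. Several sets were allowed in [2], and several output spaces in [3]. The basic method is Byrne's CQ algorithm [4]. Yang [5] made its projections explicit by replacing each set with a half-space.

When $q_j$ is $\gamma_j$-strongly convex, Yu et al. [6] replaced the half-space with the smaller set

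$$B_j(x)=\Big\{y:q_j(A_jx)+\langle\zeta,y-A_jx\rangle+\frac{\gamma_j}2\|y-A_jx\|^2\le0\Big\},\quad\zeta\in\partial q_j(A_jx),\tag{2}$$

which is a ball containing $Q_j$; see also [7]. Ball-relaxed algorithms move along the vectors

$$R_j(x,x')=A_j^*(I-P_{B_j(x)})A_jx'.\tag{3}$$

In the ball-relaxed CQ algorithm, $x'=x$ for the output set. Zhang and Guan [8] combined ball relaxation with inertia and a self-adaptive step size for problem (1). Their algorithm builds the ball at the current iterate but projects the image of the extrapolated point, so $x'\ne x$ in general.

Ball relaxation and inertia are meant to make the iteration faster. However, the theorem in [8] gives no rate, and we know of no work that determines how much they can gain.

In this paper, we show that the answer depends on whether $x'=x$. We study linear-span methods whose points stay in a fixed, sufficiently large ball. The problems are normalized by (A1)–(A3) below; in particular, $\sigma\|x\|\le\|A_jx\|\le\|x\|$, where $0\le\sigma\le1/3$. Up to factors logarithmic in $m$ and $n$, the best worst-case value of $\Phi$ after $n$ iterations is as follows.

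| Relaxation | $\sigma=0$ | $\sigma>0$ |
|---|---|---|
| half-spaces, or balls with $x'=x$ | $n^{-1/2}$ | $\min\{n^{-1/2},\,1/(\sigma^2n)\}$ |
| balls with $x'\ne x$ allowed | $n^{-2/3}$ | $\min\{n^{-2/3},\,1/(\sigma n)\}$ |

The main result is the lower bound in the first row, which needs only one output set. For $\sigma=0$, one fixed problem in $\ell_2$ gives it for all large $n$ (Theorem 4.2). In sufficiently high dimension, it also holds for every randomized algorithm that sees values and subgradients of $q\circ A$ in a fixed ball (Theorem 4.3). The second row is proved in Theorems 3.1 and 4.1.

The closest earlier results are those of Nemirovski and Yudin [9]. They give the rate $n^{-1/2}$ for Lipschitz convex functions, and $1/n$ for functions that are also strongly convex in the given norm. Faster feasibility methods for strongly convex sets in a single space appear in [10]. Here the curvature lies in the output space, and the classical strongly convex example gives only the lower bound $1/n$, whatever $\sigma$ is.

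Our lower bounds concern the way CQ algorithms access the data. They do not cover methods that evaluate $q_j$ outside the range of $A_j$ or solve linear systems for free. For one output set, the ADMM of Ouyang et al. [11] is such a method and has rate $O(\log n/n)$.

We use chain functions [9, 12], random rotations [13, 14] and smoothing by infimal convolution [15]. The new ingredient is a strongly convex function whose subgradients hide its metric (Lemma 4.1). Its construction borrows from real interpolation between bounded sequences and sequences of bounded variation [16]. Our algorithm combines Polyak steps [17], multiplicative weights [18] and conjugate gradients.

Section 2 contains the definitions and standard lemmas. Section 3 gives the algorithm and its rate. Section 4 constructs the examples that prove the lower bounds.

## 2 Preliminaries

Fix $\sigma\in[0,1/3]$, and read $1/0$ as $\infty$. Let $\mathcal P_\sigma$ be the class of problems (1) that satisfy the following assumptions.

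(A1) The set $S$ contains a point $z$ with $\|z\|\le1$.

(A2) $q_j=\frac12\|\cdot\|^2+h_j$, where $h_j$ is convex and 1-Lipschitz. We take $\gamma_j=1$ in (2).

(A3) $\sigma\|x\|\le\|A_jx\|\le\|x\|$ for all $x$ and $j$.

Consider any consistent problem with strongly convex $q_j$ whose subdifferentials are bounded on bounded sets. After rescaling, it agrees on any prescribed bounded set with a member of $\mathcal P_0$.

The center of $B_j(x)$ is $A_jx-\zeta$. Therefore

$$R_j(x,x')=\omega\,\big(A_j^*\zeta+A_j^*A_j(x'-x)\big),\tag{4}$$

where the scalar $\omega\ge0$ is explicit and is positive exactly when $A_jx'\notin B_j(x)$.

**Definition 2.1** Let $V_0=\{0\}$. In iteration $k$, a method chooses for each $j$ points $x,x'\in V_{k-1}$ and a subgradient $\zeta\in\partial q_j(A_jx)$.

(1) For a *one-point method*, $V_k$ is spanned by $V_{k-1}$ and the vectors $A_j^*\zeta$.

(2) For a *two-point method*, the vectors $R_j(x,x')$ are added as well.

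The output after $n$ iterations is any point of $V_n$. The *radius* of a run is the supremum of the norms of its chosen points and outputs. All choices may depend on the problem in any way.

By (4), the ball-relaxed CQ algorithm started at the origin is a one-point method. So is its half-space version. This remains true with arbitrary step sizes, inertial terms, averaging and anchoring at the origin. The algorithm of [8], started at the origin with a contraction $g(x)=cx$, is a two-point method.

**Lemma 2.1** (cf. [17]) Let $\varphi$ be $\mu$-strongly convex, $\mu\ge0$. Suppose that $\varphi(w)\le0<\varphi(v)$ and $\zeta\in\partial\varphi(v)$, and put $\theta=\varphi(v)/\|\zeta\|^2$. Then

$$\|v-\theta\zeta-w\|^2+\theta\varphi(v)\le(1-\mu\theta)\|v-w\|^2.\tag{5}$$

**Proof** Expand the square and use $\langle\zeta,v-w\rangle\ge\varphi(v)+\frac\mu2\|v-w\|^2$. □

The upper bound in the first row of the table is classical.

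**Lemma 2.2** For $n\ge2$, a one-point method of radius at most 2 achieves $\Phi\le\min\{3/\sqrt n,\ 18\log n/(\sigma^2n)\}$ on $\mathcal P_\sigma$.

**Proof** Apply the step of Lemma 2.1 to the $\sigma^2$-strongly convex function $\Phi$, starting from $x_0=0$, and output the best iterate. By (5), $\|x_k-z\|\le1$, so the subgradients have norm at most 3. If $\varepsilon=\min_{k\le n}\Phi(x_k)>0$, then (5) gives $n\varepsilon^2/9\le1$ and $\varepsilon/3\le\|x_n-z\|\le\exp(-\sigma^2\varepsilon n/18)$. These imply the two bounds. □

**Lemma 2.3** Let $\varphi_1,\dots,\varphi_k:\mathbb R^N\to[0,\infty]$ be proper and lower semicontinuous, with at least one of them finite everywhere. Suppose that $\varphi_i$ is $\mu_i$-strongly convex, $\mu_i>0$, for a Euclidean norm $|\cdot|$. Then the infimal convolution

$$x\mapsto\min\Big\{\sum_i\varphi_i(x^i):\sum_ix^i=x\Big\}$$

is finite and $\mu$-strongly convex for $|\cdot|$, where $1/\mu=\sum_i1/\mu_i$.

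**Proof** Take a convex combination of optimal decompositions of $x$ and $y$, and use $\sum_i\mu_i|x^i-y^i|^2\ge\mu|x-y|^2$. □

**Lemma 2.4** [19] Let $M$ be a positive definite operator with condition number at most $\chi$, and put $\|x\|_M^2=\langle Mx,x\rangle$. Starting from zero, $s$ conjugate gradient steps for $Md=b$ use $s$ products with $M$ and return $d$ with

$$\|d-M^{-1}b\|_M\le2e^{-2s/\sqrt\chi}\,\|M^{-1}b\|_M.$$

## 3 Algorithm and its convergence

In this section, we use balls built at earlier points to change the metric of the input space.

Suppose that $q_j(A_jx)>0$. Then $A_jx\notin B_j(x)$, so $R_j(x,x)$ determines $A_j^*\zeta$. Given a direction $d$, choose $\beta>0$ with

$$\beta\|d\|<\min\{1,\operatorname{dist}(A_jx,B_j(x))\}.$$

Then $A_j(x+\beta d)\notin B_j(x)$, and by (4) the vector $R_j(x,x+\beta d)$ determines $A_j^*A_jd$ exactly. Thus, once constraint $j$ has been violated, each product with $A_j^*A_j$ costs one projection onto a stored ball.

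**Algorithm 3.1** Choose an integer $T\ge1$. Put $\chi=\min\{16T,\sigma^{-2}\}$ and $s=\lceil\frac12\sqrt\chi\log(4T)\rceil$. Set $x_1=0$ and $p_1=\dots=p_m=0$. For $k=1,\dots,T$, perform the following steps.

1. Let $I_k=\{j:q_j(A_jx_k)>1/T\}$. For $j\in I_k$, choose $\zeta_j\in\partial q_j(A_jx_k)$ and put $\theta_j=q_j(A_jx_k)/\|\zeta_j\|^2$. For the other indices, put $\theta_j=0$ and $\zeta_j=0$.
2. For each $j\in I_k$ with $p_j=0$, set $p_j=1/m$.
3. Replace every $p_j$ by $(1+\theta_j)p_j$.
4. Apply $s$ conjugate gradient steps, starting from zero, to $Md=b$, where
$$M=I+\sum_jp_jA_j^*A_j,\qquad b=\sum_jp_j\theta_jA_j^*\zeta_j.\tag{6}$$
Set $x_{k+1}=x_k-d$.

Output $\bar x=\frac1T\sum_{k=1}^Tx_k$.

**Theorem 3.1** On $\mathcal P_\sigma$, Algorithm 3.1 is a two-point method of radius at most 6 with at most $T(s+1)$ iterations, and

$$\Phi(\bar x)\le\frac{1+36\log_2(16mT)}{T}.\tag{7}$$

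Consequently, there is an absolute constant $C$ such that, for every $n\ge2$, a two-point method of radius at most 6 achieves in $n$ iterations

$$\Phi\le C\log(mn)\,\log n\cdot\min\Big\{n^{-2/3},\frac1{\sigma n}\Big\}.\tag{8}$$

**Proof** For the current point $x$ and the current weights, define

$$\mathcal E=\|x-z\|^2+\frac1T+\sum_jp_j\Big(\|A_j(x-z)\|^2+\frac1T\Big).$$

Initially $\mathcal E\le2$. Each assignment in step 2 multiplies $\mathcal E$ by at most $1+1/m$, and there are at most $m$ such assignments. We show that, when $\mathcal E\le16$, steps 3 and 4 together multiply it by at most $(1+\frac1{2T})^2$. Induction then gives $\mathcal E\le2e^2<16$ after every round.

Let $\mathcal E$ and $p_j^-$ be the values after step 2, and let $p_j=(1+\theta_j)p_j^-$. Put $y_j=A_jx_k-\theta_j\zeta_j$. By Lemma 2.1,

$$\|y_j-A_jz\|^2+\theta_j^2\|\zeta_j\|^2\le(1-\theta_j)\|A_j(x_k-z)\|^2.$$

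In particular, $\theta_j\le1$. Since $\theta_j^2\|\zeta_j\|^2\ge\theta_j/T$ and $(1+\theta_j)(1-\theta_j)\le1$, we obtain

$$p_j\Big(\|y_j-A_jz\|^2+\frac1T\Big)\le p_j^-\Big(\|A_j(x_k-z)\|^2+\frac1T\Big),\tag{9}$$

$$p_j\theta_j^2\|\zeta_j\|^2\le p_j^-\|A_j(x_k-z)\|^2.\tag{10}$$

The quadratic $G(x)=\|x-x_k\|^2+\sum_jp_j\|A_jx-y_j\|^2$ is minimized at $\hat x=x_k-M^{-1}b$, and $G(x)\ge\|x-\hat x\|_M^2$. Evaluating it at $z$ and at $x_k$, we get from (9) and (10)

$$\|\hat x-z\|_M^2+\frac{1+\sum_jp_j}T\le\mathcal E,\qquad\|M^{-1}b\|_M^2\le\mathcal E.\tag{11}$$

Hence $1+\sum_jp_j\le16T$. The spectrum of $M$ lies between $1+\sigma^2\sum_jp_j$ and $1+\sum_jp_j$, so its condition number is at most $\chi$. Lemma 2.4 gives $\|x_{k+1}-\hat x\|_M\le\sqrt{\mathcal E}/(2T)$. By (11) and the triangle inequality, the new value of $\mathcal E$ is at most $(1+\frac1{2T})^2\mathcal E$, as required.

It follows that $\|x_k\|\le5$ and $\|\zeta_j\|\le6$. Thus $q_j(A_jx_k)\le1/T+36\theta_j$ in every round. A nonzero weight starts at $1/m$, never exceeds $16T$, and is multiplied in each round by $1+\theta_j\ge2^{\theta_j}$. For each $j$, the sum of $\theta_j$ over all rounds is therefore at most $\log_2(16mT)$. Convexity of $q_j$ gives (7).

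Only previously violated constraints enter (6). By the observation before the algorithm, one iteration produces $b$, and one iteration produces each product with $M$. All points used have norm at most 6.

Finally, take the largest $T$ with $T(s+1)\le n$. For $n$ above an absolute constant,

$$T\ge c\max\{(n/\log n)^{2/3},\ \sigma n/\log n\}$$

with an absolute constant $c>0$, and (8) follows. For the remaining $n$, use $\Phi(0)\le1$. □

## 4 Worst-case examples

Each theorem in this section uses one input set and one output set. The input set is the unit ball, described by $\frac12\|x\|^2-\frac12\le0$. It never enlarges $V_k$. The output data are denoted by $A$, $q$ and $Q$.

From now on, $x_i$ denotes the $i$th coordinate of $x\in\mathbb R^N$, and $\mathbf 1=(1,\dots,1)$. We identify $\mathbb R^k$ with the span of the first $k$ coordinate vectors $e_1,\dots,e_k$.

We first show that (8) is sharp up to logarithmic factors.

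**Theorem 4.1** For every $n\ge1$, there is a problem in $\mathcal P_\sigma$ on which the output $x$ of every two-point method after $n$ iterations satisfies

$$\Phi(x)\ge\frac16\min\Big\{(n+1)^{-2/3},\frac1{3\sigma(n+1)}\Big\}.$$

**Proof** Put $N=n+1$ and $l=\min\{N^{1/3},1/(3\sigma)\}\ge1$. Let $Dx=(x_{i+1}-x_i)_{i<N}$ and $Ax=5^{-1/2}(Dx,x/l)$. Then (A3) holds and $A^*A$ is tridiagonal. Comparing $x_i^2$ with the smallest squared coordinate gives

$$x_i^2\le\frac{\|x\|^2}N+2\|x\|\|Dx\|\le l\|Dx\|^2+\frac2l\|x\|^2\le10l\|Ax\|^2.$$

Hence there are vectors $w_i$ with $\|w_i\|\le1$ and $A^*w_i=e_i/\sqrt{10l}$. Choose $\frac l{5N}\ge b_1>\dots>b_N\ge\frac l{6N}$, and define

$$q(y)=\frac12\|y\|^2+\max_i\big(b_i-\langle w_i,y\rangle\big).$$

The point $z=l^{3/2}\mathbf 1/N$ has norm at most 1, and

$$q(Az)\le\frac lN\Big(\frac1{10}+\frac15-\frac1{\sqrt{10}}\Big)<0.$$

If $x\in\mathbb R^{k-1}$, only indices $i\le k$ can attain the maximum at $Ax$. By (4), $V_k\subset\mathbb R^k$ for $k\le n$. The output therefore has $x_N=0$, and $q(Ax)\ge b_N$. □

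**Remark 4.1** A method that uses only one index $j$ per iteration, as in [8], cannot attain (8) uniformly in $m$. Take $H=\mathbb R^{n+1}$, $A_jx=x_j$ and $q_j(y)=\frac12(y^2-\delta^2)+\delta-y$, where $\delta=(n+1)^{-1/2}$. The point $\delta\mathbf 1$ is a solution. After $n$ iterations, some coordinate is still zero, so $\Phi\ge\delta/2$.

We now turn to one-point methods. In view of Theorem 3.1, the subgradients of a hard function must not reveal products with $A^*A$. For $1\le t\le N$, define

$$\Pi_tx=(x_1,\dots,x_t,0,\dots,0),\qquad E_tx=(x_1,\dots,x_t,x_t,\dots,x_t).$$

Call a function $\varphi$ *$E$-monotone* if $\varphi(E_tx)\le\varphi(x)$ for all $x$ and $t$. At a point of $\mathbb R^{t-1}$, such a function cannot be decreased by changing the coordinates after the $t$th.

Let $N=2^J$ with $J\ge1$, and put $L=J+1$. The Haar basis consists of $\mathbf 1$ and one vector for each dyadic interval of length at least 2. This vector equals $1$ on the left half of the interval, $-1$ on the right half, and $0$ elsewhere. Let $Wx$ be the vector of coefficients of $x$ in this orthogonal basis, and let $\operatorname{TV}(x)=\sum_i|x_{i+1}-x_i|$.

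Each Haar coefficient is a signed average of coordinates. Each coordinate lies in the supports of $L$ basis vectors, and each basis vector has variation at most 4. Thus

$$\begin{gathered}\|Wx\|\le\|x\|,\qquad\|Wx\|_\infty\le\|x\|_\infty\le\min\{\sqrt L\|Wx\|,\ L\|Wx\|_\infty\},\\ \operatorname{TV}(x)\le4\|Wx\|_1.\end{gathered}\tag{12}$$

A step vector $(0,\dots,0,1,\dots,1)$ has at most $L$ nonzero Haar coefficients, each of modulus at most 1. Writing $v$ as a combination of step vectors gives

$$\|Wv\|_1\le L\operatorname{TV}(v)\qquad\text{if }v_1=0.\tag{13}$$

In the next three lemmas, strong convexity refers to the norm $\|W\cdot\|$.

**Lemma 4.1** There is a 3-strongly convex, $E$-monotone function $\Psi:\mathbb R^N\to[0,\infty)$ such that $\Psi(0)=0$ and $\Psi(x)\le50L^3$ whenever $\|Wx\|\le1$.

**Proof** For $k=0,\dots,J$, put $\lambda_k=L2^{-k}$ and

$$\psi_k(x)=\begin{cases}\frac12\|Wx\|^2+\lambda_kL\operatorname{TV}(x),&\|x\|_\infty\le\lambda_k,\\+\infty,&\text{otherwise.}\end{cases}$$

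Each $\psi_k$ is 1-strongly convex. To see that it is $E$-monotone, let $\|x\|_\infty\le\lambda_k$ and $v=x-E_tx$. Then $\|E_tx\|_\infty\le\lambda_k$, $v_1=0$, and $\operatorname{TV}(x)=\operatorname{TV}(E_tx)+\operatorname{TV}(v)$. By (12) and (13),

$$\frac12\|Wx\|^2\ge\frac12\|WE_tx\|^2-\|WE_tx\|_\infty\|Wv\|_1\ge\frac12\|WE_tx\|^2-\lambda_kL\operatorname{TV}(v).$$

Hence $\psi_k(x)\ge\psi_k(E_tx)$.

Let $\psi_*$ be a multiple of $x_1^2+\sum_i(x_{i+1}-x_i)^2$ large enough to be 1-strongly convex. It is finite and $E$-monotone. Let $\psi$ be the infimal convolution of $\psi_*,\psi_0,\dots,\psi_J$. By Lemma 2.3, $\psi$ is finite and $1/(L+1)$-strongly convex. It is $E$-monotone, since $E_t$ can be applied to every term of a decomposition. Also $\psi\ge0$ and $\psi(0)=0$.

Now let $\|Wx\|\le1$. For $k<J$, let $x^k$ be the sum of the Haar terms of $x$ whose coefficients have modulus in $(2^{-k-1},2^{-k}]$. Let $x^J$ be the sum of the remaining terms. By (12), $\|x^k\|_\infty\le\lambda_k$ and

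$$\lambda_kL\operatorname{TV}(x^k)\le4L^22^{-k}\|Wx^k\|_1.$$

The right side is at most $8L^2\|Wx^k\|^2$ for $k<J$, and at most $4L^2/N\le2L^2$ for $k=J$. Therefore

$$\psi(x)\le\sum_{k=0}^J\psi_k(x^k)\le\frac12+10L^2\le11L^2.$$

Since $L\ge2$, the function $\Psi=3(L+1)\psi$ has the required properties. □

The next lemma makes the later coordinates locally indistinguishable. This will cover every choice of subgradient, as well as randomized queries.

**Lemma 4.2** Let $F_0:\mathbb R^N\to[0,\infty)$ be 3-strongly convex and $E$-monotone. For every $\eta>0$, there is a 1-strongly convex function $F_\eta$ such that

$$\min_{\|y-x\|_\infty\le5N\eta}F_0(y)\le F_\eta(x)\le F_0(x)+15N^3\eta\|x\|_1,\tag{14}$$

and, for every $t$,

$$F_\eta(x)=F_\eta(\Pi_tx)+\frac32\|x-\Pi_tx\|^2\qquad\text{if }|x_i|\le\eta\text{ for all }i\ge t.\tag{15}$$

**Proof** Define

$$g(x)=\min\Big\{F_0(y)+\frac32\|x-y\|^2:|x_i-y_i|\le4i\eta\text{ for all }i\Big\},$$

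$$g_1(x)=g(x)+15N^3\eta\|x\|_1,$$

$$F_\eta(x)=\min\Big\{g_1(y)+\frac32\|x-y\|^2:\|x-y\|_\infty\le\eta\Big\}.\tag{16}$$

Since $\|W\|\le1$, Lemma 2.3 shows that $g$ is $\frac32$-strongly convex and $F_\eta$ is 1-strongly convex. The upper bound in (14) follows by taking $y=x$ twice. The lower bound follows by dropping the nonnegative penalties.

Let $g_0$ be defined like $g$, but without the quadratic term. Then $0\le g-g_0\le24N^3\eta^2$. Suppose that $\Pi_tx=\Pi_tx'$ and $|x_i|,|x_i'|\le2\eta$ for $i\ge t$. If $y$ is admissible for $g_0(x)$, then $E_ty$ is admissible for $g_0(x')$, because $|y_t-x_i'|\le4t\eta+4\eta\le4i\eta$ for $i>t$. By $E$-monotonicity and symmetry, $g_0(x)=g_0(x')$.

Let $y\in\mathbb R^t$ with $|y_t|\le2\eta$, and let $\xi\in\partial g(y)$. For $i>t$, the subgradient inequality at $y\pm2\eta e_i$ now gives $|\xi_i|\le12N^3\eta$. Consequently,

$$g_1(y+v)\ge g_1(y)+3\eta\|v\|_1\qquad\text{if }\Pi_tv=0.\tag{17}$$

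Finally, let $x$ be as in (15), and let $y$ be admissible in (16). Then $|y_t|\le2\eta$, the point $\Pi_ty$ is admissible, and

$$\frac32\|x-\Pi_ty\|^2\le\frac32\|x-y\|^2+3\eta\|y-\Pi_ty\|_1.$$

By (17), the minimum in (16) may be restricted to $y\in\mathbb R^t$. The same holds at $\Pi_tx$. Comparing the two restricted minima gives (15). □

**Lemma 4.3** Let $\rho\ge1$ and $0<R\le1$. There are an $N\times N$ matrix $A$ with $\|A\|\le1/2$, a convex 1-Lipschitz function $h$, and numbers $K\in(0,1/4]$ and $\eta>0$ such that $f(x)=\frac12\|Ax\|^2+h(Ax)$ has the following properties.

(1) The minimum of $f$ is zero and is attained at a point of norm at most $R$.

(2) If $\|x\|\le2\rho$ and $|x_N|\le\eta$, then $f(x)\ge10^{-6}R/(\rho\sqrt N L^{7/2})$.

(3) If $\|x\|\le2\rho$ and $|x_i|\le\eta$ for all $i\ge t$, then $f(x)=f(\Pi_tx)+\frac K2\|x-\Pi_tx\|^2$.

In particular, $\partial f(x)\subset\mathbb R^t$ whenever $x\in\mathbb R^{t-1}$ and $\|x\|\le\rho$.

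**Proof** Put $\delta=R/(8\rho\sqrt N)$, $z=\delta\mathbf 1$ and

$$F_0(x)=\Psi(x-z)+L^{5/2}\|x-z\|_\infty.$$

Since $E_tz=z$, this function satisfies the assumptions of Lemma 4.2. Let $F=F_\eta-\min F_\eta$.

By (14), $0\le\min F_\eta\le F_\eta(z)\to0$ as $\eta\to0$. By strong convexity, the minimizer of $F_\eta$ tends to $z$, whose norm is $R/(8\rho)$. Also, (12) and Lemma 4.1 give $F_0\le51L^3$ on $\{\|Wx\|\le3/4\}$. Using (14), we can therefore fix $\eta$ so small that:

- the minimizer of $F$ has norm at most $R/(4\rho)$;
- $0\le F(x)\le52L^3$ if $\|Wx\|\le3/4$;
- $F(x)\ge L^{5/2}\delta/2$ if $|x_N|\le\eta$.

The function $h_0(y)=F(W^{-1}y)-\frac12\|y\|^2$ is convex and takes values in $[-1,52L^3]$ on the ball of radius $3/4$. Its subgradients on the ball of radius $1/2$ thus have norm at most $4(52L^3+1)\le210L^3$. Put

$$\beta=\frac1{210L^3},\qquad A=\frac\beta{4\rho}W,\qquad h(y)=\inf_{y'}\big\{\beta^2h_0(y'/\beta)+\|y-y'\|\big\}.\tag{18}$$

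Then $h$ is convex and 1-Lipschitz. It agrees with $\beta^2h_0(\cdot/\beta)$ on the ball of radius $\beta/2$, where that function has subgradients of norm at most 1. Hence

$$f(x)=\beta^2F\big(x/(4\rho)\big)\qquad\text{for }\|x\|\le2\rho.$$

Property (1) follows because a local minimum of a convex function is global. Property (2) follows from $16\cdot210^2<10^6$. Property (3) follows from (15), with $K=3\beta^2/(4\rho)^2$.

For the last assertion, (3) gives $f(x+\lambda e_i)=f(x)+K\lambda^2/2$ for $i>t$ and all small $\lambda$. The $i$th coordinate of every subgradient at $x$ is therefore zero. □

We can now prove the main result.

**Theorem 4.2** There is a problem in $\mathcal P_0$, with $H=\ell_2$ and one output set $Q$ with nonempty interior, that has the following property. For every run of a one-point method with finite radius, the outputs $x^{(n)}$ satisfy

$$\min\big\{q(Ax^{(n)}),\ \operatorname{dist}(Ax^{(n)},Q)\big\}\ge\frac1{\sqrt n\,(\log n)^8}$$

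for all sufficiently large $n$.

**Proof** For $J\ge1$, let $A^J$, $h^J$ and $f^J$ be given by Lemma 4.3 with $N=2^J$, $R=1$ and $\rho=(J+1)^2$. Put $\tau_J=1/(2J+2)$, so that $\sum_J\tau_J^2<1/4$.

Let $H$ be the Hilbert sum of the spaces $\mathbb R^{2^J}$, and write $x^J$ for the blocks of $x$. The output space is $H\oplus\mathbb R$. Define

$$Ax=\big((A^Jx^J)_J,\,0\big),\qquad h(y,s)=\frac s2+\sum_J\tau_J^2h^J(y^J/\tau_J),\qquad q=\frac12\|\cdot\|^2+h.$$

Lemma 4.3(1) and the subgradient inequality at zero give $0\le h^J(0)\le1$. By the Cauchy–Schwarz inequality, the series converges and $h$ is 1-Lipschitz. Moreover,

$$q(Ax)=\sum_J\tau_J^2f^J(x^J/\tau_J),\tag{19}$$

and every term is nonnegative. The scaled minimizers of the $f^J$ form a solution $z$ with $\|z\|<1$. Changing the last coordinate of $Az$ to $-1/2$ gives a point where $q=-1/8$, so $Q$ has nonempty interior.

Consider a run of radius $b$. Given $n$, choose $J$ with $2^{J-1}\le n<2^J$. For large $n$, we have $b/\tau_J\le(J+1)^2$. The $J$th block of a subgradient of (19) is a subgradient of its $J$th term. By the last assertion of Lemma 4.3 and induction, the $J$th block of every vector in $V_k$ lies in $\mathbb R^k$ for $k\le n$.

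The last coordinate of this block of $x^{(n)}$ is therefore zero. Lemma 4.3(2) and (19) give

$$q(Ax^{(n)})\ge\frac{10^{-6}}{4\sqrt{2n}\,(J+1)^{15/2}}.$$

The subgradient inequality also gives $q(Ax^{(n)})\le(b+1)\operatorname{dist}(Ax^{(n)},Q)$. Since $J+1\le\log_2(4n)$, the result follows. □

On this same problem, running Algorithm 3.1 with $T=1,2,4,\dots$ gives a two-point method of radius at most 6 with violation $O(n^{-2/3}\log^2n)$.

Finally, we include the dependence on $\sigma$ and remove the linear-span restriction. A *first-order algorithm* chooses query points adaptively, possibly at random. At each query it receives the value of $q\circ A$ and its subgradient of least norm. It has no other access to $A$.

**Theorem 4.3** Let $n\ge1$ and $\rho\ge1$, and put

$$\varepsilon=\frac{10^{-6}}{\rho\sqrt{2n}\,(\log_2(4n))^{7/2}},\qquad\Delta=\frac12\min\Big\{\varepsilon,\frac{\varepsilon^2}{\sigma^2}\Big\}.$$

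(1) There is a finite-dimensional problem in $\mathcal P_\sigma$ on which every one-point method of radius at most $\rho$ has $\Phi\ge\Delta$ after $n$ iterations.

(2) Let $d$ be sufficiently large in terms of $n$, $\rho$ and $\sigma$. Consider any first-order algorithm on $\mathbb R^d$ whose $n$ queries and output have norm at most $\rho$. There is a problem in $\mathcal P_\sigma$ on which its output satisfies $q(Ax)\ge\Delta$ with probability at least $0.99$.

**Proof** Let $N$ be the power of two with $n<N\le2n$. Apply Lemma 4.3 with $R=\min\{1,\varepsilon/\sigma^2\}$. For a $d\times N$ matrix $U$ with orthonormal columns $u_1,\dots,u_N$, define

$$A_Ux=\big(AU^*x,\ \sqrt K(I-UU^*)x,\ \sigma x\big),$$

$$q(y,y',y'')=\frac12\|(y,y',y'')\|^2+h(y)-\frac{\sigma^2R^2}2.$$

Assumptions (A2) and (A3) hold. The composite function is

$$\varphi(x)=q(A_Ux)=f(U^*x)+\frac K2\big(\|x\|^2-\|U^*x\|^2\big)+\frac{\sigma^2}2\big(\|x\|^2-R^2\big).\tag{20}$$

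Lemma 4.3(1) gives (A1). By Lemma 4.3(2),

$$\varphi(x)\ge R\varepsilon-\frac{\sigma^2R^2}2\ge\Delta\qquad\text{if }\|x\|\le\rho\text{ and }|\langle u_N,x\rangle|\le\eta.\tag{21}$$

For part (1), take $d=N$ and $U=I$. Lemma 4.3 gives $V_n\subset\mathbb R^n$, so (21) applies.

For part (2), choose $U$ uniformly at random. Let $\varphi_k$ be the convex function obtained from (20) by replacing $U^*$ with $\Pi_kU^*$. It depends only on $u_1,\dots,u_k$.

Run the algorithm with its $k$th query $x^{(k)}$ answered from $\varphi_k$, and call its output $x^{(n+1)}$. Then $x^{(k)}$ is determined by the random seed and $u_1,\dots,u_{k-1}$. Conditionally on these, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension $d-k+1$. Hence

$$\mathbb E\langle u_i,x^{(k)}\rangle^2\le\frac{\rho^2}{d-N+1}.$$

By Markov's inequality, the event

$$|\langle u_i,x^{(k)}\rangle|<\eta\qquad\text{for all }k\le n+1\text{ and }i\ge k$$

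has probability at least $1-N^2\rho^2/(\eta^2(d-N+1))$. Since $\eta$ does not depend on $d$, this is at least $0.99$ for large $d$.

On this event, Lemma 4.3(3) shows that $\varphi=\varphi_k$ in a neighborhood of $x^{(k)}$ for every $k\le n$. By induction, the modified run is then the true run on $\varphi$. Since $n+1\le N$, its output satisfies (21). Averaging over $U$ yields a fixed $U$ for which the conclusion holds with probability at least $0.99$ over the seed. □

**Remark 4.2** The restriction on the radius comes from the global form of (A2). If $\zeta\in\partial q(\lambda Av)$, then $A^*\zeta/\lambda\to A^*Av$ as $\lambda\to\infty$, so remote points supply the products used in Section 3. Suppose instead that the subgradients of $h$ need to be bounded by 1 only on the image of $\{\|x\|\le2\rho\}$. Then the Lipschitz extension in (18) can be omitted, properties (2) and (3) of Lemma 4.3 hold on all of $\mathbb R^N$, and Theorem 4.3(1) holds in this larger class for methods of any radius. We have not determined the sharp logarithmic factors or the sharp dependence on $\rho$.
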